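\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Short Proof of the Stochastic Maximum Principle\\ in Its Backward SPDE Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alia and Alia expressed the stochastic maximum principle through classical solutions of linear degenerate backward stochastic partial differential equations (BSPDEs). Their problem has random coefficients, a control acting on the drift, and a cost that depends nonlinearly on the expected terminal state. We give a short proof of their theorem under the same smoothness, namely $m>2+n/2$ derivatives in the $n$-dimensional state. The solutions are constructed by one Galerkin approximation, without quoting any existence result for BSPDEs. The variational inequality then follows from a stopping argument, which needs no estimate of the perturbed state and no Lebesgue points. It holds against each admissible control. It gives a pointwise minimum of the Hamiltonian if the coefficients are continuous in the control, or if the control domain is a Borel subset of a Polish space. An example shows that this last conclusion can fail when neither condition holds.
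\end{abstract}

\textbf{Key words}: stochastic maximum principle, degenerate BSPDE, Galerkin approximation, stopping time.

\section{Introduction}

Let the state of a system follow the controlled SDE
\begin{equation}\label{state}
dX(t)=b(t,X(t),u(t))\,dt+\sigma(t,X(t))\,dW(t),\qquad X(0)=x_0\in\R^n,
\end{equation}
and let the cost to be minimized be
\begin{equation}\label{cost}
\J(u(\cdot))=\E\left[\int_0^T f(t,X(t),u(t))\,dt+h(X(T))\right]+G\big(\E[X(T)]\big).
\end{equation}
The coefficients $b,\sigma,f,h$ may be random, and the control takes values in a separable metric space $U$.

Necessary conditions for such problems are usually obtained from a spike perturbation, a variational equation and an adjoint backward SDE. See Bensoussan \cite{Ben}, Peng \cite{Peng} for controlled diffusion coefficients, and Buckdahn, Djehiche and Li \cite{BDL} for mean-field problems. Building on an idea of Peng \cite{Peng2}, Alia and Alia \cite[Theorem 4.2]{AA} replaced the adjoint process by random fields $\bar\theta,\bar g^1,\dots,\bar g^n$. For coefficients with $m>2+n/2$ bounded derivatives in $x$, their theorem makes three assertions about an optimal pair $(\bar u(\cdot),\bar X(\cdot))$. These fields exist as classical solutions of linear BSPDEs, the control $\bar u(t)$ minimizes
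\[
u\longmapsto\Big\langle b(t,\bar X(t),u),\ \bar\theta_x(t,\bar X(t))+\sum_{i=1}^n G_{x_i}\big(\E[\bar X(T)]\big)\,\bar g^i_x(t,\bar X(t))\Big\rangle+f(t,\bar X(t),u),
\]
and $\J(\bar u(\cdot))=\bar\theta(0,x_0)+G(\bar g(0,x_0))$. The exceptional null sets in the second assertion need some care; see Theorem \ref{main} and Remark \ref{null}.

The proof in \cite{AA} has two parts. First, the fields and global bounds on their derivatives are taken from Tang \cite{Tang}, who composes a family of backward SDEs with the inverse of a stochastic flow. Second, the cost of a spike of length $\varepsilon$ is computed, the displacement of the state and the resulting remainder are estimated, and $\varepsilon$ is sent to zero at Lebesgue points.

Our aim is to simplify both parts. For the second, suppose that the Hamiltonian can be lowered on a set of positive measure. We lower it on a small part of that set, and return to $\bar u$ for good as soon as the state leaves a thin tube around $\bar X$. Inside the tube this strictly reduces the cost, so optimality forces the control to be unchanged almost everywhere. But then the state never leaves the tube, and the change was made after all. This argument uses only local bounds on the fields. As a result the first part needs only an $L^2$ energy inequality, which can be applied directly to finite-dimensional backward SDEs.

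Several ingredients come from earlier work. The exact formula for the cost difference is a variant of \cite[Lemma 5.1]{AA}. For deterministic coefficients, Chertovskih, Pogodaev, Staritsyn and Aguiar \cite{CPSA} use the sign of the integrand in such a formula to obtain an optimality condition along a comparison trajectory. Stopping on exit from a neighborhood is a familiar device in dynamic programming, though we have not seen it used to replace the spike limit. The energy inequality is due to Du, Tang and Zhang \cite[Lemma 3.1]{DTZ} for bounded coefficients, following work of Ma and Yong \cite{MY}. The existence proof in \cite{DTZ} covers more general equations, and uses Oleinik's lemma, the super-parabolic theory, mollification and vanishing viscosity. None of these is needed for the present equation. Galerkin's method was applied to BSPDEs by Zhou \cite{Zhou}, and the use of a weight is standard (see e.g.\ \cite{HQZ}). Xiong, Xu, Xu and Yang \cite{XXXY} recently treated linearly growing coefficients by stochastic flows, for an equation that does not contain the gradient of the second unknown.

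Section \ref{s2} solves the linear BSPDE. Sections \ref{s3} and \ref{s4} state the control problem and the theorem, and Section \ref{s5} gives the stopping argument. A reader who takes existence from \cite{Tang}, as \cite{AA} does, needs only Theorem \ref{FK} and Section \ref{s5}.

\section{Preliminaries}\label{s2}

\subsection{Notations}

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\F,\mathbb{P})$, with augmented natural filtration $(\F_t)_{t\in[0,T]}$. We write $\E_t=\E[\,\cdot\,|\F_t]$ and $\mu=dt\otimes\mathbb{P}$. Bounds on random fields are deterministic and uniform in $(t,\omega)$, up to null sets, and $K$ denotes a constant that may change between occurrences. A field has \emph{polynomial growth} if it is bounded by $K(1+|x|)^K$. We also use the following.
\begin{itemize}
\item $B_R$ is the open ball of radius $R$ about $0$ in $\R^n$, and $\mathcal S$ is the space of real Schwartz functions.
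\item $H^k=H^k(\R^n)$ has inner product $(p,p')_k=\sum_{|\alpha|\le k}\int D^\alpha p\,D^\alpha p'\,dx$ and norm $\|\cdot\|_k$. For vector functions we also sum over components.
\item For a Banach space $E$, $\mathcal L^2_\F(0,T;E)$ consists of the progressively measurable processes $Y$ with $\int\|Y\|_E^2\,d\mu<\infty$, and $\mathcal C^2_\F(0,T;E)$ of the continuous adapted ones with $\sup_t\E\|Y(t)\|_E^2<\infty$.
\end{itemize}

We rely on four standard facts.
\begin{enumerate}
\item[(a)] An SDE whose random coefficients are Lipschitz in $x$ and bounded at $x=0$ has a pathwise unique solution from each point, and $\sup_t|X(t)|$ has all moments \cite{YZ}.
\item[(b)] A finite-dimensional linear backward SDE with bounded coefficients and data has an adapted solution $(Y,Z)$ with $\E[\sup_t|Y(t)|^2+\int_0^T|Z|^2dt]<\infty$ \cite{PP}.
\item[(c)] (Sobolev.) If $k>j+n/2$, then $H^k$ embeds continuously in $C^j_b(\R^n)$, and $H^k(B_R)$ embeds compactly in $C^j(\bar B_R)$.
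\item[(d)] (It\^o--Wentzell; \cite{Kry}, \cite[Lemma 3.1]{CT}.) Let $dV(t,x)=\Gamma(t,x)\,dt+\langle\zeta(t,x),dW\rangle$, where for all $R$ we have $V\in\mathcal C^2_\F(0,T;C^2(\bar B_R))$, $\zeta\in\mathcal L^2_\F(0,T;C^1(\bar B_R;\R^d))$ and $\Gamma\in\mathcal L^2_\F(0,T;C(\bar B_R))$. Let $dX=\beta\,dt+\sum_k\gamma^k dW_k$, where $\beta,\gamma^k$ are progressively measurable with bounded paths. Then $V(t,X(t))$ is a continuous semimartingale with drift
\[
\Big\{\Gamma+\langle\beta,V_x\rangle+\sum_k\big(\tfrac12\langle\gamma^k,V_{xx}\gamma^k\rangle+\langle\gamma^k,\zeta^k_x\rangle\big)\Big\}(t,X(t)).
\]
\end{enumerate}

\subsection{Linear Backward Stochastic Partial Differential Equations}

Let $b(t,x)\in\R^n$, $\sigma(t,x)\in\R^{n\times d}$ and $l(t,x)\in\R$ be progressively measurable fields, and let $F(x)$ be an $\F_T$-measurable field. Denote the columns of $\sigma$ by $\sigma^k$, and put
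\[
L(p,q)=\langle b,p_x\rangle+\sum_{k=1}^d\Big(\tfrac12\langle\sigma^k,p_{xx}\sigma^k\rangle+\langle\sigma^k,q^k_x\rangle\Big).
\]
The equation to be solved is
\begin{equation}\label{bspde}
dp(t,x)=-\{L(p,q)+l\}(t,x)\,dt+\langle q(t,x),dW(t)\rangle,\qquad p(T,x)=F(x).
\end{equation}
As in \cite{AA}, a \emph{classical solution} is a pair with
\[
p\in\mathcal C^2_\F(0,T;C^2(\bar B_R)),\qquad q\in\mathcal L^2_\F(0,T;C^1(\bar B_R;\R^d))\qquad\text{for all }R>0,
\]
which almost surely satisfies the integral form of \eqref{bspde} for all $(t,x)$. We call it \emph{tempered} if $p,p_x,p_{xx}$ have polynomial growth. Uniqueness requires some growth condition, already for the heat equation.

\begin{enumerate}
\item[\textbf{(A$_m$)}] The fields $b,\sigma,l,F$ are $C^m$ in $x$. The values $b(t,0)$, $\sigma(t,0)$ and the $x$-derivatives of $b,\sigma$ of orders $1,\dots,m$ are bounded. The $x$-derivatives of $l,F$ of orders $0,\dots,m$ have polynomial growth.
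\end{enumerate}

\begin{theorem}\label{exist}
Under \textbf{(A$_m$)} with $m>2+n/2$, equation \eqref{bspde} has a tempered classical solution.
\end{theorem}

\begin{theorem}[Feynman--Kac formula with a change of drift]\label{FK}
Under the same assumption, let $(p,q)$ be a tempered classical solution, and let the field $\beta$ satisfy the conditions imposed on $b$. If $dX=\beta(s,X)\,ds+\sigma(s,X)\,dW$ on $[t,T]$ and $X(t)=x$, then
\begin{equation}\label{fk}
\E_t\Big[F(X(T))+\int_t^T l(s,X(s))\,ds\Big]=p(t,x)+\E_t\int_t^T\langle\beta-b,p_x\rangle(s,X(s))\,ds.
\end{equation}
In particular, the tempered classical solution is unique.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{FK}]
By (d) and \eqref{bspde}, the drift of $p(s,X(s))$ is $\{\langle\beta-b,p_x\rangle-l\}(s,X(s))$. The process and its drift are bounded by a polynomial in $\sup_s|X(s)|$, so the local martingale part is a martingale by (a). This gives \eqref{fk}. The choice $\beta=b$ determines $p$, and the martingale part of $p(\cdot,x)$ determines $q$.
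\end{proof}

For existence we need the energy inequality of \cite{DTZ}, which has a direct proof in our case.

\begin{lemma}\label{energy}
Assume \textbf{(A$_m$)} with $m\ge2$. For $p\in\mathcal S$, $q\in\mathcal S^d$ and $z=q+\sigma^\top p_x$,
\begin{equation}\label{en}
2(p,L(p,q))_m-\|q\|_m^2\le-\|z\|_m^2+K\|p\|_m\big(\|p\|_m+\|z\|_m\big).
\end{equation}
\end{lemma}

\begin{proof}
Leibniz's rule and the identity $2\int w\langle b,w_x\rangle=-\int w^2\dv b$, for $w=D^\alpha p$, show that $b$ contributes at most $K\|p\|_m^2$. The rest is a sum over the columns of $\sigma$, so we may take $b=0$ and $d=1$.

Let $M=\sum_i\sigma_i\partial_i$, whose formal adjoint is $-M-\dv\sigma$. Then $Mp=z-q$ and $2L(p,q)=M(z+q)-\langle M\sigma,p_x\rangle$. Integrating by parts twice,
\begin{align*}
2(p,L(p,q))_0&=-(z-q,z+q)_0-(p\dv\sigma,\,2z-Mp)_0-(p,\langle M\sigma,p_x\rangle)_0\\
&=\|q\|_0^2-\|z\|_0^2-2(p\dv\sigma,z)_0-\tfrac12\int p^2\dv(\sigma\dv\sigma-M\sigma)\,dx.
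\end{align*}
The last divergence equals $(\dv\sigma)^2-\tr[\sigma_x^2]$, which is bounded. Hence \eqref{en} holds with the index $0$ in place of $m$.

For $|\alpha|\le m$ put $z_\alpha=D^\alpha q+MD^\alpha p$. Write $\simeq$ for equality up to a term bounded pointwise by $K\sum_{|\gamma|\le m}|D^\gamma p|$. Leibniz's rule gives $z_\alpha\simeq D^\alpha z$ and
\[
D^\alpha L(p,q)\simeq L(D^\alpha p,D^\alpha q)+\sum_{0\ne\gamma\le\alpha}\binom{\alpha}{\gamma}\sum_{i=1}^n(D^\gamma\sigma_i)\,z_{\alpha-\gamma+\mathbf e_i},
\]
where $\mathbf e_i$ is the $i$-th unit multi-index. Indeed, the terms of $D^\alpha(\frac12\sum_{i,j}\sigma_i\sigma_j\partial_{ij}p)$ with exactly one factor $\sigma$ differentiated combine with those of $D^\alpha(Mq)$ with $\sigma$ differentiated to form the sum. The terms with both factors differentiated have bounded coefficients and at most $m$ derivatives on $p$. Since $|\alpha-\gamma+\mathbf e_i|\le m$, we obtain
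\[
\|z_\alpha-D^\alpha z\|_0\le K\|p\|_m,\qquad
\|D^\alpha L(p,q)-L(D^\alpha p,D^\alpha q)\|_0\le K(\|p\|_m+\|z\|_m).
\]
Now apply the inequality of index $0$ to each pair $(D^\alpha p,D^\alpha q)$ and sum over $|\alpha|\le m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
\emph{Step 1: a weight.} Take $\rho=(1+|x|^2)^\kappa$, with $\kappa$ so large that $\|l/\rho\|_m$ and $\|F/\rho\|_m$ are bounded. We seek the solution in the form $(\rho p,\rho q)$. Then $(p,q)$ must have terminal value $F/\rho$ and generator
\[
\Lambda(p,q):=\frac{L(\rho p,\rho q)+l}{\rho}=L(p,q)+\Big\langle\frac{\sigma^\top\rho_x}{\rho},z\Big\rangle+\frac{L(\rho,0)}{\rho}\,p+\frac l\rho,
\]
where again $z=q+\sigma^\top p_x$. The function $D^\alpha\rho/\rho$ and each of its derivatives are $O((1+|x|)^{-|\alpha|})$. So the coefficients of $z$ and $p$ above are bounded, together with their derivatives up to order $m$. Lemma \ref{energy} and Young's inequality give a constant $K_0$ such that
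\begin{equation}\label{en2}
2(p,\Lambda(p,q))_m-\|q\|_m^2\le-\tfrac12\|z\|_m^2+K_0(1+\|p\|_m^2),\qquad p\in\mathcal S,\ q\in\mathcal S^d.
\end{equation}

\emph{Step 2: projection.} Enumerate the balls with rational center and radius, and choose a nonzero $\varphi_j\in C_c^\infty$, $\varphi_j\ge0$, supported in the $j$-th ball. A continuous function orthogonal to all the $\varphi_j$ vanishes. Dividing the Fourier transform of $\varphi_j$ by $\sum_{|\alpha|\le m}\xi^{2\alpha}$ gives $w_j\in\mathcal S$ with $(w,w_j)_m=(w,\varphi_j)_0$ for all $w\in H^m$. Let $\Pi_N$ be the orthogonal projection of $H^m$ onto $E_N=\operatorname{span}(w_1,\dots,w_N)$. Then
\begin{equation}\label{test}
(\Pi_Nw,\varphi_j)_0=(w,\varphi_j)_0,\qquad w\in H^m,\ j\le N.
\end{equation}
By (b), there is a pair $(p^N,q^N)$ with values in $E_N\times E_N^d$ such that
\begin{equation}\label{gal}
p^N(t)=\Pi_N(F/\rho)+\int_t^T\Pi_N\Lambda(p^N,q^N)\,ds-\int_t^T\langle q^N,dW\rangle.
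\end{equation}
Apply It\^o's formula to $e^{K_0t}(1+\|p^N(t)\|_m^2)$. The projection drops out of $(p^N,\Pi_N\Lambda)_m$, and the stochastic integral is a martingale by the bound in (b). With $z^N=q^N+\sigma^\top p^N_x$, inequality \eqref{en2} yields
\begin{equation}\label{bound}
\|p^N(t)\|_m^2+\tfrac12\E_t\int_t^T\|z^N\|_m^2\,ds\le e^{K_0T}\,\E_t\big[1+\|F/\rho\|_m^2\big]\le K,
\end{equation}
where $K$ does not depend on $N$.

\emph{Step 3: the limit.} Along a subsequence, $(p^N,z^N)$ converges weakly in $\mathcal L^2_\F(0,T;(H^m)^{1+d})$ to some $(p,z)$. Closed convex sets are weakly closed, so $\|p\|_m^2\le K$ holds $\mu$-a.e. Set $q=z-\sigma^\top p_x$. For every $R$, we have $q^N\to q$ weakly in $\mathcal L^2_\F(0,T;H^{m-1}(B_R)^d)$, and hence $\Lambda(p^N,q^N)\to\Lambda(p,q)$ weakly in $\mathcal L^2_\F(0,T;H^{m-2}(B_R))$.

Pair \eqref{gal} with $\varphi_j$, which removes the projections by \eqref{test}. Both integrals are bounded linear maps into $L^2(\mu)$, so they pass to the weak limit. Since $j$ is arbitrary, for $\mu$-a.e.\ $(t,\omega)$ we get
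\begin{equation}\label{lim}
p(t)=F/\rho+\int_t^T\Lambda(p,q)\,ds-\int_t^T\langle q,dW\rangle\quad\text{in }H^{m-2}(B_R),\text{ for all }R.
\end{equation}
Take the right-hand side as our version of $p$. It is adapted and continuous in $H^{m-2}(B_R)$. Almost surely, the bound $\|p(t)\|_m^2\le K$ extends to all $t$ by weak lower semicontinuity.

We finish with (c) and $m>2+n/2$. The fields $p,p_x,p_{xx}$ are bounded. Each path of $p$ is relatively compact in $C^2(\bar B_R)$, and is therefore continuous in that space too. Also $q\in\mathcal L^2_\F(0,T;C^1(\bar B_R;\R^d))$. Point evaluations are continuous on $H^{m-2}(B_R)$, so \eqref{lim} holds at every $x$. Thus $(\rho p,\rho q)$ is a tempered classical solution of \eqref{bspde}.
\end{proof}

\section{Formulation of the problem}\label{s3}

We return to \eqref{state}--\eqref{cost}. Let $\mathcal U[0,T]$ be the set of progressively measurable $U$-valued processes. The maps $b,\sigma,f$ are jointly measurable, for the progressive $\sigma$-field in $(t,\omega)$ and the Borel $\sigma$-fields in the other variables. The field $h$ is $\F_T$-measurable, and $G$ is deterministic. For $u(\cdot)\in\mathcal U[0,T]$ write $b^u(t,x)=b(t,x,u(t))$ and $f^u(t,x)=f(t,x,u(t))$.

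\begin{enumerate}
\item[\textbf{(H$_m$)}] For each $u(\cdot)\in\mathcal U[0,T]$, the fields $(b^u,\sigma,f^u,h)$ satisfy \textbf{(A$_m$)}, with constants that may depend on $u(\cdot)$. The function $G$ is differentiable.
\end{enumerate}

The hypothesis of the same name in \cite{AA} asks that these four fields be bounded in $C^m_b$ and that $G\in C^2_b$, so it implies ours. By (a), every control has a unique state and a finite cost.

\subparagraph{Problem (S).} \emph{Find $\bar u(\cdot)\in\mathcal U[0,T]$ with $\J(\bar u(\cdot))\le\J(u(\cdot))$ for all $u(\cdot)\in\mathcal U[0,T]$.}

\medskip
Such a control and its state $\bar X(\cdot)$ form an \emph{optimal pair}.

\section{Necessary Condition For Optimality}\label{s4}

Given an optimal pair, let $\bar L$ be the operator $L$ with drift $b^{\bar u}$. The BSPDEs of \cite{AA} are
\begin{align}
d\bar\theta&=-\{\bar L(\bar\theta,\bar\psi)+f^{\bar u}\}\,dt+\langle\bar\psi,dW\rangle,&\bar\theta(T,x)&=h(x),\label{theta}\\
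d\bar g^i&=-\bar L(\bar g^i,\bar\eta^i)\,dt+\langle\bar\eta^i,dW\rangle,&\bar g^i(T,x)&=x_i,\quad1\le i\le n.\label{g}
\end{align}
Write $\bar g=(\bar g^1,\dots,\bar g^n)^\top$, $\bar y=\E[\bar X(T)]$ and
\[
\Ham(t,x,u)=\Big\langle b(t,x,u),\ \bar\theta_x(t,x)+\sum_{i=1}^nG_{x_i}(\bar y)\,\bar g^i_x(t,x)\Big\rangle+f(t,x,u).
\]

\begin{theorem}[Stochastic Maximum Principle; cf.\ {\cite[Theorem 4.2]{AA}}]\label{main}
Assume \textbf{(H$_m$)} with $m>2+n/2$, and let $(\bar u(\cdot),\bar X(\cdot))$ be an optimal pair. Then \eqref{theta} and \eqref{g} have unique tempered classical solutions, and
\begin{equation}\label{value}
\J(\bar u(\cdot))=\bar\theta(0,x_0)+G(\bar g(0,x_0)).
\end{equation}
For every $v(\cdot)\in\mathcal U[0,T]$, and in particular for every constant $v\in U$,
\begin{equation}\label{vi}
\Ham(t,\bar X(t),v(t))\ge\Ham(t,\bar X(t),\bar u(t)),\qquad\text{a.e. }t\in[0,T],\ \text{a.s.}
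\end{equation}
If $b$ and $f$ are continuous in $u$, or if $U$ is a Borel subset of a Polish space, then one exceptional set serves for all $v$:
\begin{equation}\label{min}
\Ham(t,\bar X(t),\bar u(t))=\min_{u\in U}\Ham(t,\bar X(t),u),\qquad\text{a.e. }t\in[0,T],\ \text{a.s.}
\end{equation}
\end{theorem}

\begin{remark}
Under the hypothesis of \cite{AA}, our fields are the ones used there, since both are given by \eqref{fk} with $\beta=b^{\bar u}$. The two proofs compare as follows.
\begin{enumerate}
\item[(i)] We do not need the inverse flow, the separate treatment of the terminal value $x_i$ in \cite[Theorem 4.1]{AA}, the spike estimates of \cite[Lemma 5.2]{AA}, or Lebesgue's differentiation theorem. Linear growth of $b,\sigma$ and polynomial growth of $f,h$ are covered as well.
\item[(ii)] We keep the smoothness $m>2+n/2$. We do not recover the global derivative bounds that \cite{AA} takes from \cite{Tang}. They are a tool of that proof and are not part of the theorem.
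\end{enumerate}
\end{remark}

\begin{remark}\label{null}
The proof in \cite{AA} treats one $u\in U$ at a time, and \eqref{min} is stated there as an equivalent form, without a proviso. Some proviso is necessary. On the canonical Wiener space with $n=d=1$, take $b=\sigma=h=G=0$ and $f(t,x,u)=-\chi_{\{W(t)=u\}}$, where $\chi$ denotes an indicator. Let $U\subset\R$ be a Bernstein set, so that both $U$ and its complement meet every uncountable compact set. The hypothesis of \cite{AA} holds.

Fix $t>0$. An event of positive probability contains a compact set of positive probability, whose image under $W(t)$ is compact and uncountable. So neither $\{W(t)\in U\}$ nor $\{W(t)\notin U\}$ contains such an event. The first fact gives $\mathbb P(u(t)=W(t))=0$ for every control, so $\J\equiv0$ and every control is optimal. As $\Ham=f$, condition \eqref{min} would force $W(t)\notin U$ a.s.\ for a.e.\ $t$, contrary to the second fact.
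\end{remark}

\section{A Proof of Theorem \ref{main}}\label{s5}

\emph{Step 1: the cost difference.} Theorems \ref{exist} and \ref{FK} give existence and uniqueness for \eqref{theta} and \eqref{g}. Let $u(\cdot)$ be any control, with state $X$. Formula \eqref{fk} with $t=0$ and $\beta=b^u$ gives
\begin{align}
\E\Big[h(X(T))+\int_0^Tf^u(t,X(t))\,dt\Big]&=\bar\theta(0,x_0)+\int\big\{\langle b^u-b^{\bar u},\bar\theta_x\rangle+f^u-f^{\bar u}\big\}(t,X(t))\,d\mu,\label{i1}\\
\E[X_i(T)]&=\bar g^i(0,x_0)+\int\langle b^u-b^{\bar u},\bar g^i_x\rangle(t,X(t))\,d\mu.\label{i2}
\end{align}
Taking $u=\bar u$ yields $\bar y=\bar g(0,x_0)$ and \eqref{value}.

Fix $v(\cdot)\in\mathcal U[0,T]$ and put $\Delta(t,x)=\Ham(t,x,v(t))-\Ham(t,x,\bar u(t))$. For a progressively measurable set $A\subset[0,T]\times\Omega$, let $u^A$ be the control equal to $v$ on $A$ and to $\bar u$ elsewhere. Let $X^A$ be its state, and put $y^A=\E[X^A(T)]-\bar y$. Multiply \eqref{i2} by $G_{x_i}(\bar y)$, sum over $i$, and add \eqref{i1}. The result is
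\begin{equation}\label{inc}
\J(u^A(\cdot))-\J(\bar u(\cdot))=\int_A\Delta(t,X^A(t))\,d\mu+r(y^A),
\end{equation}
where $r(y)=G(\bar y+y)-G(\bar y)-\langle G_x(\bar y),y\rangle=o(|y|)$.

\medskip
\emph{Step 2: the stopped perturbation.} Suppose that \eqref{vi} fails. Then, for some $\delta,R>0$, the set
\[
S_0=\{(t,\omega):\ \Delta(t,\bar X(t))\le-3\delta,\ |\bar X(t)|\le R\}
\]
has positive measure. Since the solutions are tempered, we can fix $K\ge\delta$ that bounds both $|\Delta_x|$ and $\sum_i|\langle b^v-b^{\bar u},\bar g^i_x\rangle|$ for $|x|\le R+1$. Fix $\varepsilon>0$ such that $|r(y)|\le\delta|y|/K$ whenever $|y|\le K\varepsilon$. The function $s\mapsto\mu(S_0\cap\{t\le s\})$ is continuous and vanishes at $0$, so some $S=S_0\cap\{t\le s\}$ has $0<\mu(S)\le\varepsilon$. Define
\[
\tau=T\wedge\inf\{t:\ |X^S(t)-\bar X(t)|\ge\delta/K\},\qquad A=S\cap\{t\le\tau\}.
\]

The controls $u^A$ and $u^S$ agree up to the stopping time $\tau$, so $X^A=X^S$ on $[0,\tau]$ by pathwise uniqueness. On $A$ we therefore have $|X^A-\bar X|\le\delta/K\le1$, and hence
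\[
|X^A(t)|\le R+1,\qquad\Delta(t,X^A(t))\le-2\delta.
\]
By \eqref{i2}, $|y^A|\le K\mu(A)\le K\varepsilon$, so $|r(y^A)|\le\delta\mu(A)$. Optimality and \eqref{inc} now give
\[
0\le\J(u^A(\cdot))-\J(\bar u(\cdot))\le-2\delta\mu(A)+\delta\mu(A).
\]
Thus $\mu(A)=0$. Pathwise uniqueness then gives $X^A=\bar X$, and so $X^S(\tau)=\bar X(\tau)$ a.s. On $\{\tau<T\}$, however, $|X^S(\tau)-\bar X(\tau)|=\delta/K$ by continuity. Hence $\tau=T$ a.s., and $\mu(A)=\mu(S)>0$. This contradiction proves \eqref{vi}.

\medskip
\emph{Step 3: the exceptional set.} If $b$ and $f$ are continuous in $u$, then \eqref{min} follows by applying \eqref{vi} to a countable dense set of constants.

If $U$ is a Borel subset of a Polish space, we use the measurable selection theorem \cite[Theorems III.22 and III.23]{CV}. It says that for a finite measure space $(Z,\Sigma,\mu)$ and a set $Q\in\Sigma\otimes\mathcal B(U)$, there is a $\Sigma$-measurable $v:Z\to U$ with $(a,v(a))\in Q$ for $\mu$-a.e.\ $a$ in the projection of $Q$ on $Z$. Take $Z=[0,T]\times\Omega$ with the progressive $\sigma$-field, and
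\[
Q=\{(t,\omega,u):\ \Ham(t,\bar X(t),u)<\Ham(t,\bar X(t),\bar u(t))\}.
\]
The selector $v$ is an admissible control, so \eqref{vi} shows that the projection of $Q$ is $\mu$-null. This is \eqref{min}. \qed

\end{document}
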